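\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand\ceil[1]{\lceil#1\rceil}

\title{A short proof of the capture time bound for the unknown gambler on connected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
On every turn, a gambler appears at a vertex of a connected $n$-vertex graph, chosen independently from a fixed distribution. A cop walks along the edges without knowing this distribution. How soon can a randomized cop expect to meet the gambler?

Geneson bounded the expected capture time by $1.95335n$. We give a short proof of this bound by choosing the cop's pauses with replacement, which removes the need to find the gambler's best distribution. In a separate closing comment, we lower the bound to $1.8n$.
\end{abstract}

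\section{Introduction}

The game of cops and robbers on graphs goes back to \cite{NW, Q}. Komarov and Winkler \cite{KW} introduced a variant, motivated by anti-incursion programs, in which the adversary is a gambler. The game is played on a connected graph $G$ with vertices $1, \ldots, n$. The cop takes a starting vertex, and the gambler fixes a distribution $p_{1}, \ldots, p_{n}$. On each turn the cop either waits or crosses an edge, while the gambler appears at vertex $i$ with probability $p_{i}$, independently of everything else. The capture time is the number of the first turn on which they share a vertex. We consider the unknown gambler, so the cop may randomize but is not told the distribution.

For this gambler, Komarov and Winkler achieved an expected capture time of at most about $1.97n$ and conjectured that $3n/2$ is possible \cite{KW}. Their cop repeats a depth first search of a spanning tree in a random direction, pausing at every leaf. Geneson \cite{G} reached $1.95335n$ by pausing only at the leaves in a random vertex set of fixed size. Most of that proof goes into bounding the probability that one search fails. It uses a case split on sums $p_{i}+p_{j}$, two auxiliary searches, and a second derivative computation that reduces the problem to the uniform distribution.

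In Sections \ref{alg} and \ref{ana}, we prove Geneson's bound for every $n$ without any of these steps. The new ingredient is to draw the pauses \emph{with replacement} and to pause once for every draw. Each pause then contributes a factor of exactly $1-\frac{1}{n}$, whatever the gambler's distribution is. Uniformly random moves were used in a similar way on complete graphs in \cite[Theorem 26]{GQST}. The spanning tree, the coin flip, and the separate counts for failed and successful searches all follow \cite{KW, G}, and touring in a random direction is also classical in search games \cite{Gal}. Section \ref{com}, which is not needed for this proof, explains the constant and improves it to $1.8$.

\section{Pursuit Algorithm with Independent Pauses}\label{alg}

If $n = 1$, then the game ends on the first turn, so assume that $n \geq 2$. Root a spanning tree of $G$ at the cop's starting vertex. A depth first search crosses each tree edge twice and returns to the root. Let $W$ be the list of the vertices reached by these $2n-2$ steps. Every vertex occurs in $W$, consecutive entries are adjacent, and the last entry is adjacent to the first.

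Let $k = \ceil{0.73n}$. The cop repeats the following \emph{search}, with fresh random choices each time, until the gambler is caught.

\begin{enumerate}
\item Draw vertices $u_{1}, \ldots, u_{k}$ of $G$ uniformly and independently.
\item Starting from $W$, for each $s = 1, \ldots, k$ insert one more copy of $u_{s}$ next to its first occurrence.
\item Walk through the resulting list at one entry per turn, forward or backward according to a fair coin.
\end{enumerate}

All of these moves are legal: an inserted copy only makes the cop wait, and each search runs between the two end vertices of $W$, which are adjacent. The list always has $L = 2n-2+k$ entries, so
\begin{equation}\label{len}
L+1 < 2.73n.
\end{equation}

\section{Analysis}\label{ana}

Fix the gambler's distribution, and let $q$ be the probability that a single search fails.

\begin{lem}\label{evade}
We have $q \leq e^{-1.73}$.
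\end{lem}

\begin{proof}
Given the draws and the coin flip, the probability of failure is the product of $1-p_{w}$ over all entries $w$ of the list. Since $W$ contains every vertex, this is at most $\prod_{i=1}^{n}(1-p_{i}) \prod_{s=1}^{k}(1-p_{u_{s}})$. The factors $1-p_{u_{s}}$ are independent, and each has mean $1-\frac{1}{n}\sum_{i} p_{i} = 1-\frac{1}{n}$. Taking expectations and using $1-x \leq e^{-x}$ gives
\[
q \leq \Big(1-\frac{1}{n}\Big)^{k} \prod_{i=1}^{n}(1-p_{i}) \leq e^{-k/n-1} \leq e^{-1.73}. \qedhere
\]
\end{proof}

The second lemma is the reversal argument used in \cite{KW, G}, which we prove for completeness.

\begin{lem}\label{rev}
Suppose that the cop walks through a fixed list $w_{1}, \ldots, w_{L}$, forward or backward according to a fair coin. Conditioned on capture during this walk, the expected number of turns used is at most $\frac{L+1}{2}$.
\end{lem}

\begin{proof}
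Let $g_{j}$ be the gambler's position on the turn assigned to entry $j$. In either direction $g_{1}, \ldots, g_{L}$ are independent samples from the gambler's distribution, so we may generate them before flipping the coin. Capture occurs exactly when $g_{j} = w_{j}$ for some $j$. For such a $j$, it occurs by turn $j$ going forward and by turn $L+1-j$ going backward. The average of these two numbers is $\frac{L+1}{2}$.
\end{proof}

\begin{thm}\label{main}
On any connected $n$-vertex graph, the algorithm catches the unknown gambler in expected time less than $1.9533n$.
\end{thm}

\begin{proof}
The searches are independent trials, so on average $\frac{q}{1-q}$ of them fail before one succeeds. Each failed search takes $L$ turns, and Lemma \ref{rev} applies to the successful one. By Lemma \ref{evade}, inequality \eqref{len}, and $e^{1.73} > 5.6406$, the expected capture time is at most
\[
\frac{q}{1-q}\,L+\frac{L+1}{2} < 2.73n\Big(\frac{1}{e^{1.73}-1}+\frac{1}{2}\Big) < 1.9533n. \qedhere
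\]
\end{proof}

\section{Comments}\label{com}

With $\ceil{cn}$ draws for any $c > 0$, the same proof gives the coefficient $(2+c)(\frac{1}{e^{1+c}-1}+\frac{1}{2})$. This is the function minimized in \cite{G}, with $x = 2+c$. Our $0.73$ is the minimizer $c \approx 0.72912$ rounded to two places.

Geneson suspected that the resulting bound is not tight. We can confirm this by letting the cop skip leaves as well as pause at them. The length of a search then becomes random, so we use Harris's inequality \cite{H} (see \cite[Chapter 2]{BLM} for this form). Let $f$ and $g$ be functions of finitely many independent real random variables, with $f$ integrable and $g$ bounded. If $f$ is nondecreasing and $g$ is nonincreasing in each variable, then $E(fg) \leq E(f)E(g)$.

\begin{thm}
On any connected $n$-vertex graph, the cop has a randomized strategy that catches the unknown gambler in expected time less than $1.8n$.
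\end{thm}

\begin{proof}
Assume that $n \geq 2$, and let $a = e^{-3/2} < \frac{1}{4}$. Put the root at the front of $W$ to get a list of $2n-1$ entries. Call a vertex of the rooted tree a leaf if it has no children. Each leaf occurs once in the list, between two copies of its parent.

For each search, replace every leaf $v$ by $N_{v}$ copies of $v$, where the $N_{v}$ are fresh independent Poisson variables of mean $\frac{3}{2}$. If $N_{v} = 0$ and $v$ is not the first child of its parent in depth first order, then also delete the copy of the parent that followed $v$. The result is a legal walk from the root to itself, and a fair coin again sets its direction. Every non-leaf still occurs at least twice, just before and just after the subtree of its first child.

Let $L$ be the length of this list, let $Q$ be the product of $1-p_{w}$ over its entries, and let $q = E(Q)$ be the probability of failure. For a leaf $v$ we have $E((1-p_{v})^{N_{v}}) = e^{-3p_{v}/2}$, and for a non-leaf $u$ we have $(1-p_{u})^{2} \leq e^{-3p_{u}/2}$. Hence $q \leq a$ by independence.

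Suppose that there are $\ell$ leaves, of which $m$ are first children. These $m$ leaves have distinct parents, so $m \leq n-\ell$ and
\[
E(L+1) = 2n+\tfrac{\ell}{2}-a(\ell-m) \leq 2n+(\tfrac{1}{2}-a)\ell+a(n-\ell) \leq (\tfrac{5}{2}-a)n.
\]

Increasing any $N_{v}$ only inserts entries, so $L$ is nondecreasing and $Q$ is nonincreasing in each $N_{v}$. By Lemma \ref{rev} and Harris's inequality, the expected number of turns played in one search is at most
\[
E\Big(QL+(1-Q)\frac{L+1}{2}\Big) \leq E\Big((L+1)\frac{1+Q}{2}\Big) \leq \Big(\frac{5}{2}-a\Big)\frac{1+a}{2}\,n.
\]
Search number $j$ is reached with probability $q^{j-1} \leq a^{j-1}$, independently of what happens within it. Summing over $j$ bounds the expected capture time by $\frac{(5/2-a)(1+a)}{2(1-a)}\,n < 1.8n$.
\end{proof}

Neither argument reaches the conjectured bound of $3n/2$.

\end{document}
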